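\documentclass[twocolumn]{autart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}^{\infty}}
\newcommand{\PP}{\mathbb{P}^{\infty}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\relint}{\operatorname{ri}}

\begin{document}
\begin{frontmatter}

\title{The Scope of Convex Expectation-based Conditions for Stochastic Discrete-time Dynamical Systems}
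\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we ask which infinite-horizon properties of stochastic discrete-time systems can be verified completely by convex barrier-like conditions. A condition here constrains finitely many functions of the state, integrable along trajectories, together with their one-step expectations. It does not depend on the system and must be sound for all systems. For a Borel property over a finite alphabet, we prove that convex conditions can certify all strict lower and upper probability bounds from a given initial state if and only if the property is a Boolean combination of regular reachability properties. In that case the equation relaxations of \cite{xue2021,xue2023}, combined with a finite automaton, already do so. All non-strict lower bounds, or all strict lower bounds over arbitrary initial sets, can be certified exactly for regular safety properties. Among $\omega$-regular properties, all strict lower bounds from a given state can be certified exactly for persistence properties. We also show that every convex condition for almost-sure reachability implies that one fixed generalized moment of the hitting time is finite. It is therefore incomplete, and it is subsumed by a drift inequality in a single function.
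\end{abstract}

\end{frontmatter}

\section{Introduction}
Barrier-like conditions turn a question about infinitely long random trajectories into inequalities between a few functions and their one-step expectations. Much of their appeal comes from convexity, which allows the functions to be sought by linear or semi-definite programming. The supermartingale condition for safety \cite{prajna2007}, ranking supermartingales \cite{chakarov2013} and $k$-inductive barrier certificates \cite{anand2022} are all convex.

Xue et al.\ \cite{xue2021} characterized the reachability probability by two linear equations in two unknown functions. Xue \cite{xue2023} relaxed these equations in both directions, and combined them with $k$-induction, to obtain convex conditions for lower and upper bounds. The lower-bound condition was later shown to certify every threshold strictly below the true probability from a given initial state \cite{xue2024}. This success raises the question of how far the method can go. With further auxiliary functions, deeper induction or more general convex constraints, one might hope to attain the probability itself, to treat arbitrary initial sets, or to pass from reachability to recurrence. To our knowledge, the rules known to be complete for almost-sure reachability or for recurrence all involve unknown regions or rate functions, and it has not been known whether a fixed convex condition could replace them.

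The present work answers these questions for all convex conditions at once. We allow any finite number of functions of the state which are integrable along trajectories, and any convex constraints on their values and one-step expectations. The constraints may depend on the label of the current state but not on the system, and they must be sound for all systems. The functions need not be bounded or continuous, and the constraint sets need not be closed or semi-algebraic.

Firstly, we classify the properties which admit complete convex conditions (Theorem \ref{thm:main}). For a Borel property over a finite alphabet, the following hold.
\begin{itemize}
\item All strict lower and upper bounds from a given initial state can be certified if and only if the property is a Boolean combination of regular reachability properties. The relaxations in \cite{xue2023} then suffice, so no other convex condition solves this two-sided problem for any additional property.
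\item All non-strict lower bounds can be certified if and only if the property is a regular safety property. The same is true of strict lower bounds over arbitrary initial sets.
\item If the property is $\omega$-regular, all strict lower bounds from a given initial state can be certified if and only if it is a persistence property.
\end{itemize}
In the first two statements regularity is a conclusion. Three levels of the Manna--Pnueli hierarchy \cite{manna1990} are thus recovered from convexity.

Secondly, we describe what convex conditions can prove about almost-sure reachability (Theorem \ref{thm:moment}). For each such condition there is an unbounded function $g$ such that $g(\tau)$ has finite mean in every system it certifies, where $\tau$ is the hitting time. All its functions can then be replaced by a single one. In contrast, a union of three polyhedra is complete on the countable, finitely branching systems which reach the target almost surely from every state.

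Both results come from one construction, which splices certificates of many correct systems into a certificate of an incorrect one.

\subsection*{Related Work}
Converse theorems for particular conditions were given in \cite{xue2024} for safety and reach-avoid probabilities. The comparison in \cite{cao2025} asked whether the reach-avoid result extends to sets of initial states. Xue and Ong \cite{xueong2026} proved that it does for compact initial sets, continuous dynamics and open safe and target sets. Remark \ref{rem:closed} shows that no convex condition achieves this for closed targets. The sufficiency half of our classification is a direct adaptation of \cite{xue2021,xue2023,xue2024}. Our contribution to it is the necessity half.

For almost-sure termination, the rule of McIver et al.\ \cite{mciver2018} and the antitone ranking functions of Kenyon-Roberts and Ong \cite{kenyon2021} use rate functions chosen with the certificate. The complete rule of Majumdar and Sathiyanarayana \cite{majumdar2025} requires bounds on every sublevel set of a supermartingale. Certificates for quantitative $\omega$-regular verification were developed in \cite{abate2025,henzinger2025}. On countable chains, Abate et al.\ \cite{abate2026} obtained rules which are complete for probability one and complete up to an arbitrarily small error otherwise. These rules quantify over regions of the state space. Our results show that such additional unknowns cannot be traded for finitely many functions under fixed convex constraints.

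The closest negative result we know is that of Kordabad et al.\ \cite{kordabad2025}, who gave a polynomial system that reaches its target almost surely but has no polynomial drift function. It concerns one condition and one template, whereas we quantify over all convex conditions and use no template. On the automata side we use a theorem of Landweber \cite{landweber1969}. Our rank argument follows the classical use of Hankel matrices \cite{carlyle1971}, and our passage from finitely many residuals to automata is in the spirit of Staiger \cite{staiger1983}.

Section \ref{sec:pre} formulates the problem and gives the conditions obtained by equation relaxation. Section \ref{sec:splice} develops the splicing construction. Sections \ref{sec:as} and \ref{sec:temporal} apply it to almost-sure reachability and to general properties, and Section \ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}
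Throughout, $\NN=\{0,1,\ldots\}$ and $1_A$ is the indicator of $A$. We write $\conv$ for the convex hull and $\relint$ for the relative interior. For a finite alphabet $\Sigma$, the set $\Sigma^\omega$ of infinite words carries the product topology.

\subsection{Problem Statement}
A \emph{system} consists of a Borel set $\cX\subseteq\RR^n$, a Borel labelling $\ell:\cX\to\Sigma$ and dynamics
\begin{equation}
\label{system}
\bx(t+1)=\bm{f}(\bx(t),\bm{\theta}(t)),\quad \forall t\in\NN,
\end{equation}
where $\bm f:\cX\times\Theta\to\cX$ is Borel and the disturbances $\bm\theta(t)\in\Theta$ are i.i.d. The sequence $\pi$ of disturbances has law $\PP$ and expectation $\EE$. The trajectory from $\bx$ is $\bm\phi^{\bx}_\pi$, and its \emph{trace} is the word $\ell(\bm\phi^{\bx}_\pi(0))\ell(\bm\phi^{\bx}_\pi(1))\cdots$. We abbreviate
\[
P\bz(\bx)=\EE[\bz(\bm\phi^{\bx}_\pi(1))].
\]
A \emph{property} is a Borel set $L\subseteq\Sigma^\omega$, and $p_L(\bx)$ is the probability that the trace from $\bx$ belongs to $L$. Upper bounds for $L$ correspond to lower bounds for its complement, so we formulate everything for lower bounds.

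A \emph{chain} is a labelled Markov chain with countably many states, each having finitely many successors. Every chain is a system with $\cX\subseteq\NN$ and disturbances uniform on $[0,1]$.

\begin{definition}
\label{def:cond}
A condition $\cC$ with $d$ functions consists of sets $K_a\subseteq\RR^d\times\RR^d$ for $a\in\Sigma$, and sets $I_\epsilon\subseteq\RR^d$ for $\epsilon\in(0,1]$, with $I_\epsilon\subseteq I_{\epsilon'}$ whenever $\epsilon'\le\epsilon$. It is convex if all these sets are convex, and linear if they are polyhedra.

A solution on a system is a Borel function $\bz:\cX\to\RR^d$ such that $\EE[\|\bz(\bm\phi^{\bx}_\pi(t))\|]<\infty$ for all $\bx$ and $t$, and
\begin{equation}
\label{local}
(\bz(\bx),P\bz(\bx))\in K_{\ell(\bx)},\quad\forall\bx\in\cX.
\end{equation}
The condition certifies $\epsilon$ on $\cX_0\subseteq\cX$ if some solution satisfies $\bz(\bx)\in I_\epsilon$ for all $\bx\in\cX_0$.
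\end{definition}

On a chain the integrability requirement holds automatically.

\begin{definition}
A condition is sound for $L$ if, on every system, it certifies $\epsilon$ on $\cX_0$ only when $p_L\ge\epsilon$ on $\cX_0$. A sound condition is
\begin{enumerate}
\item exactly complete if it certifies $\epsilon$ on $\{\bx\}$ whenever $\epsilon\le p_L(\bx)$;
\item margin-complete if it certifies $\epsilon$ on $\{\bx\}$ whenever $\epsilon<p_L(\bx)$;
\item uniformly margin-complete if it certifies $\epsilon$ on $\cX_0$ whenever $\epsilon<\inf_{\cX_0}p_L$.
\end{enumerate}
Each requirement ranges over all systems and all initial states or sets.
\end{definition}

The problem of interest is to decide which properties have a convex condition that is complete in each of these senses.

\begin{remark}
\label{rem:scope}
Definition \ref{def:cond} covers $k$-induction. An expectation after $k$ steps is represented by additional functions with $\bz_{j+1}=P\bz_j$, and stopping is represented by using $\bz_{j+1}=\bz_j$ on the target instead. A product with a finite automaton is represented by one group of functions per automaton state.

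We call a countable family of sound convex conditions a \emph{hierarchy}, and say that it certifies whatever one of its members certifies. Hierarchies allow the user to choose the induction depth, the number of functions, a bound on these functions, and rational constants such as a discount factor.

Definition \ref{def:cond} does not cover constraints imposed separately for each disturbance value, constraint sets depending on the coordinates of the state, or functions depending explicitly on time.
\end{remark}

\subsection{Verification Based on Equation Relaxations}
An \emph{automaton} has a finite state set $Q$, an initial state $q_0$, a map $\Delta:Q\times\Sigma\to Q$ and a set $G\subseteq Q$. Its run on $a_0a_1\cdots$ is given by $q_{t+1}=\Delta(q_t,a_t)$. We use the following classes \cite{manna1990}.
\begin{itemize}
\item A \emph{regular safety} property consists of the words whose run always stays in $G$. Its complement is a \emph{regular reachability} property.
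\item A \emph{persistence} property consists of the words whose run stays in $G$ from some time on.
\item An \emph{obligation} property is a persistence property given by an automaton in which $G$ is a union of strongly connected components.
\end{itemize}
Obligation properties are exactly the finite Boolean combinations of regular reachability properties. Indeed, the component in which a run ends is determined by the components it reaches. Conversely, in a product of automata with absorbing targets, the set of targets already reached is constant on each component.

For functions $v=(v_q)_{q\in Q}$ on $\cX$, put
\[
(\widetilde Pv)_q(\bx)=Pv_{\Delta(q,\ell(\bx))}(\bx),
\]
and regard $1_G$ as the family of constants $1_G(q)$. The equations of \cite{xue2021}, transferred to the product with the automaton, read
\begin{equation}
\label{equations}
\begin{cases}
v=\widetilde Pv,\\
v=1_G+\widetilde Pw-w.
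\end{cases}
\end{equation}
In the next proposition the inequalities hold for all $\bx\in\cX$ and $q\in Q$, and the initial constraint is $v_{q_0}\ge\epsilon$ on $\cX_0$. The sign constraint $w\le0$ replaces the boundedness assumed in \cite{xue2021,xue2023}, since a bounded $w$ can be shifted by a constant.

\begin{proposition}
\label{prop:positive}
The following linear conditions are sound. They are complete in the stated sense, with bounded solutions.
\begin{enumerate}
\item For a regular safety property, the condition $0\le v\le1_G$, $v\le\widetilde Pv$ is exactly complete and uniformly margin-complete.
\item For a persistence property, the condition
\begin{equation}
\label{persistence}
\begin{cases}
0\le y\le1_G,\quad y\le\widetilde Py,\\
v\le\widetilde Pv,\\
v\le y+\widetilde Pw-w,\quad w\le0
\end{cases}
\end{equation}
is margin-complete.
\item For an obligation property, the condition
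\begin{equation}
\label{obligation}
\begin{cases}
v\le\widetilde Pv,\\
v\le1_G+\widetilde Pw-w,\quad w\le0
\end{cases}
\end{equation}
is margin-complete.
\end{enumerate}
\end{proposition}

The proof, which uses the discounting argument of \cite{xue2024}, is given in the Appendix. The complement of an obligation property is obtained by replacing $G$ with $Q\setminus G$. Substituting $1-v$ for $v$ and $-w$ for $w$ then reverses all inequalities in \eqref{obligation}. As in \cite{xue2023}, both bounds therefore come from relaxing \eqref{equations}.

\section{Splicing Convex Certificates}
\label{sec:splice}
Suppose that a condition has solutions on many chains, each of which eventually leaves a certain path, but arbitrarily slowly. In this section we construct a solution on a chain which stays on that path forever with positive probability. Passing to a limit is not enough, because the solutions may be unbounded and the constraints need not be closed.

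Consider non-increasing sequences $s^i=(s^i_t)_{t\in\NN}$ in $(0,1]$, indexed by a set $\cG$. For $\cB\subseteq\cG$, put
\[
m_t(\cB)=\sup_{i\in\cB}s^i_t,\qquad m_\infty(\cB)=\lim_{t\to\infty}m_t(\cB),
\]
where the empty supremum is zero.

\begin{definition}
The set $\cB$ is tight if $m_\infty(\cB)=0$. It is small if it is a countable union of tight sets, and large otherwise.
\end{definition}

Subsets and countable unions of small sets are small, and $m_\infty(\cB)>0$ for every large $\cB$. The following geometric lemma is the main step.

\begin{lemma}
\label{lem:splice}
For $i\in\cG$ and $t\in\NN$, let $\zeta^i_t\in\RR^{1+d}$ have first coordinate $s^i_t$. If $\cG$ is large, it has a large subset $\cA$ with the following property. For every large $\cB\subseteq\cA$, $T\in\NN$ and $\delta\in(0,1)$, there exist times $T=t_1<t_2<\cdots$, vectors $\xi_l$ and finitely supported weights $\alpha^l:\cB\to\RR_{\ge0}$ such that
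\begin{equation}
\label{spliced}
(\xi_l,\xi_{l+1})=\sum_{i\in\cB}\alpha^l_i\,(\zeta^i_{t_l},\zeta^i_{t_{l+1}}),\quad\forall l\ge1.
\end{equation}
Moreover, the first coordinate of $\xi_1$ is at most $(1+\delta)m_T(\cB)$, and that of every $\xi_l$ is at least $(1-\delta)m_\infty(\cB)$.
\end{lemma}

\begin{pf}
\emph{Step 1: unbounded directions.} Let $C\subseteq\RR^{1+d}$ be nonempty and convex. The set $D=C-C$ is convex and symmetric, so $0\in\relint D$ and the recession cone $W$ of $\overline D$ is a subspace. By \cite[Theorem 6.1]{rockafellar1970}, $W\subseteq D$. The closed convex set $\overline D\cap W^\perp$ has no direction of recession, so it is bounded \cite[Theorem 8.4]{rockafellar1970}. Hence $W$ is the largest subspace contained in $C-C$, and $C$ is bounded modulo $W$.

For nonempty $\cB\subseteq\cG$, let $C_t(\cB)=\conv\{\zeta^i_t\mid i\in\cB\}$ and let $W_t(\cB)$ be its subspace. This subspace is monotone in $\cB$. Choose a large $\cA$ which minimizes the integer
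\[
k=\limsup_{t\to\infty}\dim W_t(\cA).
\]
Every large subset of $\cA$ has the same value $k$.

\emph{Step 2: the times.} Fix $\cB$, $T$ and $\delta$, and put $t_1=T$. Given $t_l$, the set $\cB$ is the union over $N\in\NN$ of the sets $\{i\in\cB\mid\|\zeta^i_{t_l}\|\le N\}$. One of them, denoted by $\cB_l$, is large. We have $\dim W_t(\cB)\le k$ for all sufficiently large $t$, and $\dim W_t(\cB_l)=k$ for infinitely many $t$. We can therefore choose $t_{l+1}>t_l$ with
\begin{equation}
\label{sameW}
W_{t_{l+1}}(\cB_l)=W_{t_{l+1}}(\cB)=:V_{l+1}.
\end{equation}
Thus every direction which is unbounded at time $t_{l+1}$ is already produced by a subfamily which is bounded at time $t_l$.

\emph{Step 3: absorbing errors.} Let $R_l$ be the cone of finite non-negative combinations of the pairs $(\zeta^i_{t_l},\zeta^i_{t_{l+1}})$, $i\in\cB$. Let $Z_l$ be the cone generated in the same way by the vectors $\zeta^i_{t_l}$. The two projections of $R_l$ are $Z_l$ and $Z_{l+1}$. Linear maps commute with relative interiors \cite[Theorem 6.6]{rockafellar1970}, so we can successively choose $\rho_l\in\relint Z_l$ with $(\rho_l,\rho_{l+1})\in R_l$. After scaling the whole sequence, the first coordinate of $\rho_1$ is at most $\delta m_T(\cB)$.

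Choose $r_l>0$ such that $\rho_{l+1}/2+e\in Z_{l+1}$ for all $e\in\operatorname{span}Z_{l+1}$ with $\|e\|<r_l$. We claim that for every $e\in\operatorname{span}Z_{l+1}$ with $\operatorname{dist}(e,V_{l+1})<r_l$, there is a vector $b$ such that
\begin{equation}
\label{absorb}
(\rho_l,b)\in R_l,\qquad b+e\in Z_{l+1}.
\end{equation}
To see this, write $e=e_1+e_2$ with $\|e_1\|<r_l$ and $e_2\in V_{l+1}$. Both vectors lie in $\operatorname{span}Z_{l+1}$. Since $C_{t_l}(\cB_l)$ is a bounded subset of $Z_l$, there is $\kappa>0$ such that $\rho_l/2-\kappa c\in Z_l$ for all $c\in C_{t_l}(\cB_l)$. By \eqref{sameW},
\[
e_2=\kappa(c''-c')\quad\text{for some }c',c''\in C_{t_{l+1}}(\cB_l).
\]
The convex weights defining $c'$ give $c\in C_{t_l}(\cB_l)$ with $(c,c')\in R_l$. Choose $b'$ with $(\rho_l/2-\kappa c,b')\in R_l$, and put $b=\rho_{l+1}/2+\kappa c'+b'$. Then $(\rho_l,b)$ is a sum of three elements of $R_l$, and
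\[
b+e=(\rho_{l+1}/2+e_1)+\kappa c''+b'\in Z_{l+1}.
\]
This proves the claim.

\emph{Step 4: the spliced sequence.} For each $N$, choose $j_N\in\cB$ with $s^{j_N}_N\ge(1-\delta)m_\infty(\cB)$. For each $l$, the vectors $\zeta^{j_N}_{t_{l+1}}$ are bounded modulo $V_{l+1}$. Along a diagonal subsequence they converge modulo $V_{l+1}$ for every $l$. Going sufficiently far along this subsequence, we obtain $i_l=j_{N_l}$ with $N_l\ge t_l$ such that
\[
h_l=\zeta^{i_l}_{t_{l+1}}-\zeta^{i_{l+1}}_{t_{l+1}}
\]
satisfies $\operatorname{dist}(h_l,V_{l+1})<2^{-l}r_l$. Let $b_l$ be given by \eqref{absorb} for $e=2^lh_l$.

Put $y_1=0$. Given $y_l\in Z_l$, choose $y_l'$ with $(y_l,y_l')\in R_l$, and put
\[
y_{l+1}=y_l'+2^{-l}b_l+h_l\in Z_{l+1}.
\]
Finally, define $\xi_l=\zeta^{i_l}_{t_l}+2^{1-l}\rho_l+y_l$. Then
\[
\begin{split}
(\xi_l,\xi_{l+1})={}&(\zeta^{i_l}_{t_l},\zeta^{i_l}_{t_{l+1}})+2^{-l}(\rho_l,\rho_{l+1})\\
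&+2^{-l}(\rho_l,b_l)+(y_l,y_l')\in R_l,
\end{split}
\]
which is \eqref{spliced}. First coordinates are non-negative on $Z_l$, so that of $\xi_l$ is at least $s^{i_l}_{t_l}\ge(1-\delta)m_\infty(\cB)$. The upper bound follows from $\xi_1=\zeta^{i_1}_T+\rho_1$. \qed
\end{pf}

We now turn the spliced sequence into a chain. A \emph{ladder} in a chain is a sequence of distinct states $o_0,o_1,\ldots$ with transition probabilities $P(o_t,o_{t+1})>0$. It \emph{spells} the word $\ell(o_0)\ell(o_1)\cdots$. Its \emph{survival sequence} is $s_t=\prod_{r<t}P(o_r,o_{r+1})$. A family of ladders is called small or large according to its survival sequences.

\begin{proposition}
\label{prop:splice}
Let $\cC$ be convex and let $\beta\in\Sigma^\omega$. For each $i\in\cG$, let $\cS_i$ be a chain with a solution $\bz^i$ and a ladder $(o^i_t)$ spelling $\beta$. If $\cG$ is large, it has a large subset $\cA$ with the following property. For every large $\cB\subseteq\cA$, $T\in\NN$ and $\delta\in(0,1)$, there exist a chain, a solution $\bz$ on it and a state $o$ such that
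\[
\bz(o)\in\conv\{\bz^i(o^i_T)\mid i\in\cB\},
\]
and the trace from $o$ is $\beta_T\beta_{T+1}\cdots$ with probability at least
\begin{equation}
\label{escape}
\frac{1-\delta}{1+\delta}\cdot\frac{m_\infty(\cB)}{m_T(\cB)}.
\end{equation}
\end{proposition}

\begin{pf}
Apply Lemma \ref{lem:splice} to $\zeta^i_t=s^i_t\,(1,\bz^i(o^i_t))$. Take disjoint copies of the countably many chains $\cS_i$ which receive a positive weight, with their solutions. Add new states $o_t$, $t\ge T$, labelled $\beta_t$. For $t_l\le t\le t_{l+1}$, define $\mu_t$ and $\bz(o_t)$ by
\begin{equation}
\label{newz}
\mu_t\,(1,\bz(o_t))=\sum_i\alpha^l_i\zeta^i_t.
\end{equation}
By \eqref{spliced}, the two definitions at a common endpoint agree. The sequence $\mu_t$ is non-increasing and is at least $(1-\delta)m_\infty(\cB)>0$.

For $t_l\le t<t_{l+1}$, put $\lambda^i_t=\alpha^l_is^i_t/\mu_t$, so that $\sum_i\lambda^i_t=1$. Let $o_t$ move to $o_{t+1}$ with probability
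\[
\frac{\mu_{t+1}}{\mu_t}=\sum_i\lambda^i_tP_i(o^i_t,o^i_{t+1}),
\]
and to each state $x\ne o^i_{t+1}$ of $\cS_i$ with probability $\lambda^i_tP_i(o^i_t,x)$. This is a finitely supported probability distribution. Using \eqref{newz} at $t$ and $t+1$, we obtain
\[
(\bz(o_t),P\bz(o_t))=\sum_i\lambda^i_t\,(\bz^i(o^i_t),P_i\bz^i(o^i_t)),
\]
which lies in $K_{\beta_t}$ by convexity. Hence $\bz$ is a solution. From $o=o_T$, the chain follows the new states forever with probability $\lim_t\mu_t/\mu_T$, which is at least \eqref{escape}. \qed
\end{pf}

\section{Almost-Sure Reachability Verification}
\label{sec:as}
In this section $\Sigma=\{0,1\}$ and $\ell=1_{\cX_r}$ for a target set $\cX_r$. The property $L$ consists of the words containing a $1$, and $\tau^{\bx}$ is the first hitting time of $\cX_r$ from $\bx$.

A ranking supermartingale proves more than almost-sure reachability, since it shows that $\tau^{\bx}$ has finite mean. The next theorem says that every convex condition has a similar by-product. It also reduces every such condition to an antitone ranking function in the sense of \cite{kenyon2021}, with one fixed rate.

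\begin{theorem}
\label{thm:moment}
Let $\cC$ be a convex condition which is sound for reachability. There exist a strictly increasing unbounded function $g:\NN\to\RR_{\ge0}$ with $g(0)=0$, and a convex non-increasing function $\psi:\RR_{\ge0}\to(0,\infty)$, both depending only on $\cC$, such that the following hold on every system. Here $g(\infty)=\infty$ and $u(\bx)=\EE[g(\tau^{\bx})]$.
\begin{enumerate}
\item If $\cC$ certifies $1$ on $\{\bx\}$, then $u(\bx)<\infty$.
\item For all $\bx\in\cX\setminus\cX_r$ with $u(\bx)<\infty$,
\begin{equation}
\label{drift}
Pu(\bx)\le u(\bx)-\psi(u(\bx)).
\end{equation}
\end{enumerate}
Conversely, every $g$ of this form has a function $\psi$ satisfying the second statement. Any Borel $u:\cX\to[0,\infty]$ satisfying that statement proves $\tau^{\bx}<\infty$ almost surely wherever $u(\bx)<\infty$.
\end{theorem}

\begin{pf}
Let $\cG$ be the set of all strictly positive sequences $s_t=\PP(\tau^{\bx}>t)$ which arise from a system and a state $\bx$ at which $\cC$ certifies $1$. We show that $\cG$ is small.

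For each such sequence, choose a system, a state $\bx$ and a solution $\bz$ with $\bz(\bx)\in I_1$. Form the chain whose states are the trace prefixes $a_0\cdots a_t$ of positive probability. Such a state has label $a_t$, and its transitions are given by the conditional law of the next letter. Put
\[
\overline{\bz}(a_0\cdots a_t)=\EE[\bz(\bm\phi^{\bx}_\pi(t))\mid a_0\cdots a_t].
\]
By the Markov property, the pair $(\overline{\bz},P\overline{\bz})$ at this state is the conditional mean of $(\bz,P\bz)(\bm\phi^{\bx}_\pi(t))$. In finite dimension, the mean of an integrable random vector with values in a convex set belongs to that set, even if the set is not closed. Indeed, otherwise the vector lies almost surely in a separating hyperplane through its mean, and induction on the dimension gives a contradiction. Hence $\overline{\bz}$ is a solution.

The states $o_t=0^{t+1}$ form a ladder which spells $0^\omega$ and has survival sequence $s$, and $\overline{\bz}(o_0)\in I_1$. If $\cG$ were large, Proposition \ref{prop:splice} with $\cB=\cA$ and $T=0$ would give a state at which $\cC$ certifies $1$, although the target is missed with positive probability. This contradicts soundness.

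Write $\cG=\bigcup_{j\ge1}\cG_j$ with every $\cG_j$ tight. Choose $n_1<n_2<\cdots$ such that $m_{n_k}(\cG_j)\le2^{-k}$ for $j\le k$, and put
\[
g(t)=\#\{k\mid n_k<t\}+1-2^{-t}.
\]
At a certified state, either $\tau^{\bx}$ is bounded or its tail sequence $s$ belongs to some $\cG_j$. In both cases $u(\bx)\le1+\sum_ks_{n_k}<\infty$. This proves the first statement.

For any $g$ of the stated form, put
\[
\begin{split}
c_j&=\min_{1\le t\le j}\big(g(t)-g(t-1)\big),\\
\psi(r)&=\sup_{j\ge1}c_j\big(1-r/g(j)\big).
\end{split}
\]
The function $\psi$ is finite, convex, non-increasing and positive. For $t\ge1$, only indices $j>t$ contribute positive terms to $\psi(g(t))$, so $\psi(g(t))\le g(t)-g(t-1)$. If $\bx\notin\cX_r$ and $u(\bx)<\infty$, Jensen's inequality gives
\[
u(\bx)-Pu(\bx)=\EE[g(\tau^{\bx})-g(\tau^{\bx}-1)]\ge\psi(u(\bx)).
\]

Finally, let $u$ be any function satisfying the second statement, and let $u(\bx)<\infty$. Summing \eqref{drift} yields
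\[
\EE\Big[\sum_{t<\tau^{\bx}}\psi(u(\bm\phi^{\bx}_\pi(t)))\Big]\le u(\bx).
\]
Thus $u(\bm\phi^{\bx}_\pi(t))\to\infty$ almost surely on $\{\tau^{\bx}=\infty\}$. Since $\EE[u(\bm\phi^{\bx}_\pi(t))1_{\{\tau^{\bx}>t\}}]\le u(\bx)$, Fatou's lemma shows that this event has probability zero. \qed
\end{pf}

Almost surely, the set $\{u<\infty\}$ is not left before the target is hit, and on this set \eqref{drift} is a convex constraint on one function. In this sense additional functions and $k$-induction add nothing to convex proofs of almost-sure reachability. The resulting incompleteness is visible in a single quadratic system.

\begin{corollary}
\label{cor:quadratic}
Consider on $[-1,1]^2$ the system
\[
x_1(t+1)=2x_1(t)^2-1,\qquad x_2(t+1)=\theta(t),
\]
with $\theta(t)$ uniform on $\{-1,1\}$ and $\cX_r=\{x_1<0<x_2\}$. From $(y,-1)$ the target is reached almost surely for all but countably many $y\in[-1,1]$. Nevertheless, every hierarchy for reachability certifies $1$ only for a meager set of $y$. This remains true if the constraints are imposed only on the states reachable from $(y,-1)$.
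\end{corollary}

\begin{pf}
If $y=\cos\vartheta$, then $x_1(t)=\cos(2^t\vartheta)$. This sequence is negative infinitely often unless it lands on the fixed point $1$, which happens for a countable dense set of $y$. The first assertion follows.

Suppose that the orbit of $y^*$ is at $1$ at time $k$, and let $N>k$. For $y$ near $y^*$ we have $x_1(t)>0$ for $k\le t\le N$. Hence $\EE[g(\tau)]\ge2^{-k}g(N)$ for such $y$. For every $M$, the set $\{y\mid\EE[g(\tau)]>M\}$ therefore contains a dense open set. So $\EE[g(\tau)]$ is finite only on a meager set. Apply Theorem \ref{thm:moment} to each member of the hierarchy. \qed
\end{pf}

Any distribution on the positive integers with unbounded support is the hitting-time distribution of a ladder whose exits lead to an absorbing target. By Theorem \ref{thm:moment}, convex conditions are thus incomplete even on chains which reach the target almost surely from every state. On this class, convexity is the only obstruction.

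\begin{proposition}
\label{prop:three}
If there exist Borel functions $u_1,u_2,w_1,w_2:\cX\to\RR_{\ge0}$ such that, at every point of $\cX\setminus\cX_r$,
\begin{equation}
\label{three}
\begin{cases}
Pu_1\le u_1,\quad Pu_2\le u_2,\\
u_1-u_2\ge\frac23\ \text{ or }\ Pw_1\le w_1-1,\\
u_1-u_2\le\frac13\ \text{ or }\ Pw_2\le w_2-1,
\end{cases}
\end{equation}
then $\cX_r$ is reached almost surely from every state. On chains the converse also holds.
\end{proposition}

The set described by \eqref{three} is a union of three polyhedra. The proof is given in the Appendix.

\section{Temporal Verification}
\label{sec:temporal}
We now state the classification.

\begin{theorem}
\label{thm:main}
Let $\Sigma$ be finite and let $L\subseteq\Sigma^\omega$ be Borel.
\begin{enumerate}
\item $L$ has an exactly complete convex condition if and only if it is a regular safety property. The same holds for uniform margin-completeness.
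\item Both $L$ and its complement have margin-complete convex conditions if and only if $L$ is an obligation property.
\item If $L$ is $\omega$-regular, it has a margin-complete convex condition if and only if it is a persistence property.
\end{enumerate}
In each case the conditions can be taken to be the linear ones in Proposition \ref{prop:positive}. The necessity statements hold even if soundness and completeness are required only on chains. For $\omega$-regular $L$, they also hold for hierarchies.
\end{theorem}

The proof needs two preparations. The first does not use convexity. A \emph{residual} of $L$ is a set $u^{-1}L=\{\gamma\in\Sigma^\omega\mid u\gamma\in L\}$, where $u$ is a finite word.

\begin{lemma}
\label{lem:residual}
If some condition is sound and margin-complete for $L$ on chains, then $L$ has finitely many residuals.
\end{lemma}

Its proof is given in the Appendix.

The second preparation strengthens Proposition \ref{prop:splice}. A small probability of escape refutes a certified bound of $1$, but it need not refute a bound with a margin. We need families in which the probability of escape can be made close to one.

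Let $\cN\subseteq\{0,1\}^\NN$ be the Polish space of sequences with infinitely many ones. A \emph{test family} consists of chains $\cS_\eta$, $\eta\in\cN$, with common states, labels and initial set $\cX_0$, and a common ladder $(o_t)$ spelling a word $\beta$. The state $o_t$ moves to $o_{t+1}$ with probability $2^{-\eta_t}$. Otherwise it moves to a fixed \emph{exit state} $e_t$ outside the ladder. Transitions from all other states do not depend on $\eta$.

The survival sequence is $s^\eta_t=2^{-(\eta_0+\cdots+\eta_{t-1})}$, so the ladder is left almost surely. In a tight subset of $\cN$, the position of the $k$th one is bounded for each $k$. Every finite binary word can be extended by zeros so as to violate one of these bounds. Hence tight sets are nowhere dense, small sets are meager, and $\cN$ is large.

\begin{proposition}
\label{prop:test}
Suppose that a test family has, for each $T\in\NN$, a state $x_T\in\cX_0$ such that the following hold almost surely from $x_T$, for every $\eta$.
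\begin{enumerate}
\item The trajectory reaches $o_T$, and before doing so it visits no $o_t$ with $t>T$.
\item The labels read before its first visit to $o_T$, followed by $\beta_T\beta_{T+1}\cdots$, form a word outside $L$.
\end{enumerate}
If $\cC$ is convex and sound for $L$ on chains, then the set of $\eta$ for which $\cC$ certifies some $\epsilon>0$ on $\cX_0$ is small.
\end{proposition}

\begin{pf}
Suppose otherwise. Since the sets $I_\epsilon$ are nested, one $\epsilon>0$ is certified for a large set $\cG$ of sequences. Choose corresponding solutions $\bz^\eta$, and let $\cA\subseteq\cG$ be given by Proposition \ref{prop:splice}.

Call a finite binary word \emph{heavy} if the members of $\cA$ which extend it form a large set. The members of $\cA$ having a non-heavy prefix form a small set. The remaining set $\cA^*$ is therefore not tight. Thus there is $k$ such that, for every $N$, some member of $\cA^*$ has at most $k$ ones among its first $N$ entries. A limit point of these members in $\{0,1\}^\NN$ has the form $\sigma0^\omega$. All its prefixes are prefixes of members of $\cA^*$, so they are heavy.

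Let $T$ be the length of $\sigma$, and let $\cB$ consist of the members of $\cA$ which extend $\sigma$. Then $\cB$ is large and $m_\infty(\cB)=m_T(\cB)$. For sufficiently small $\delta$, Proposition \ref{prop:splice} gives a chain, a solution $\bz$ and a state $o$ whose trace is $\beta_T\beta_{T+1}\cdots$ with probability greater than $1-\epsilon$. Moreover,
\[
\bz(o)=\sum_{\eta\in\cB}\lambda_\eta\bz^\eta(o_T)
\]
for finitely supported convex weights $\lambda_\eta$.

Let $Y$ be the set of states visited with positive probability from $x_T$ before $o_T$. It contains no $o_t$ with $t\ge T$. Hence $Y$ and the transitions from $Y$ are the same for all $\eta\in\cB$, and these transitions lead into $Y\cup\{o_T\}$. Add a copy of $Y$ to the new chain, identify its successor $o_T$ with $o$, and put $\bz=\sum_\eta\lambda_\eta\bz^\eta$ on $Y$. On $Y$ we have
\[
(\bz,P\bz)=\sum_\eta\lambda_\eta(\bz^\eta,P_\eta\bz^\eta),
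\]
so $\bz$ remains a solution. By convexity, $\bz(x_T)\in I_\epsilon$, where $x_T$ is read as $o$ if $x_T=o_T$. The two hypotheses give $p_L(x_T)<\epsilon$ in the new chain. This contradicts soundness. \qed
\end{pf}

\textbf{The proof of Theorem \ref{thm:main}:}

\begin{pf}
Sufficiency is Proposition \ref{prop:positive}. For necessity, each form of completeness implies margin-completeness, so $L$ has finitely many residuals by Lemma \ref{lem:residual}. They are the states of the \emph{residual automaton}, which has initial state $L$ and transitions $\Delta(q,a)=a^{-1}q$. Below, a \emph{path} is a sequence of new states traversed deterministically.

\emph{Part 1.} We show that $L$ is closed. Otherwise, take $\beta\in\overline L\setminus L$. For each $t$, choose $\gamma^t$ with $\beta_0\cdots\beta_t\gamma^t\in L$. Consider the test family whose ladder spells $\beta$ and whose exit state $e_t$ starts an infinite path spelling $\gamma^t$. Then $p_L(o_0)=1$ for every $\eta\in\cN$.

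An exactly complete condition certifies $1$ at $o_0$ for every $\eta$. Proposition \ref{prop:splice}, with $\cB=\cA$ and $T=0$, gives a state at which it certifies $1$ although the trace is $\beta$ with positive probability. This is a contradiction.

For uniform margin-completeness, put $x_0=o_0$. For each $T\ge1$, add a path which starts at a new state $x_T$, spells $\beta_0\cdots\beta_{T-1}$ and leads to $o_T$. Let $\cX_0=\{x_T\mid T\in\NN\}$. Then $p_L=1$ on $\cX_0$, so $1/2$ is certified for every $\eta$. This contradicts Proposition \ref{prop:test}.

Thus $L$ is closed in both cases. A word then belongs to $L$ exactly when none of its prefixes has an empty residual. Taking $G$ to be the set of nonempty residuals shows that $L$ is a regular safety property.

\emph{Part 2.} Every run of the residual automaton eventually stays in one strongly connected component. We claim that this component determines whether the word belongs to $L$. Given the claim, $L$ is an obligation property, with $G$ the union of the components in which runs on words of $L$ end.

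Suppose that the claim fails for a component $C$, and fix a residual $q\in C$. By taking suffixes and prefixing them with connecting words inside $C$, we obtain words $\beta\notin q$ and $\beta'\in q$ whose runs from $q$ stay in $C$. The state $q$ lies on a cycle. We can therefore choose a nonempty word $u$ with $u^{-1}L=q$, and nonempty words $c_t,c_t'$ such that $\beta_0\cdots\beta_tc_t$ and $\beta_0'\cdots\beta_t'c_t'$ lead from $q$ back to $q$.

For $(\eta,\eta')\in\cN^2$, construct a chain with two ladders. They spell $\beta$ and $\beta'$, and are governed by $\eta$ and $\eta'$, respectively. Their exits at position $t$ start paths spelling $c_t$ and $c_t'$. The initial state $x$ starts a path spelling $u$. At the end of each of these paths, the chain moves to the first state of either ladder with probability $1/2$.

Almost surely, the trace is $u$ followed by an i.i.d.\ sequence of words leading from $q$ to $q$. Deleting finitely many initial words of this sequence does not affect membership in $L$. Kolmogorov's zero--one law gives $p_L(x)\in\{0,1\}$. Put
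\[
E=\{(\eta,\eta')\in\cN^2\mid p_L(x)=1\}.
\]
The probability of each finite trace prefix is continuous in $(\eta,\eta')$, so $E$ is Borel by the monotone class theorem.

For fixed $\eta'$, these chains form a test family in $\eta$. It satisfies the hypotheses of Proposition \ref{prop:test} with $x_T=x$. Indeed, each restart has the same positive probability of leading to $o_T$, and $u$ followed by finitely many loops at $q$ and then by $\beta$ is outside $L$. A margin-complete condition for $L$ certifies $1/2$ at every point of $E$. Hence $\{\eta\mid(\eta,\eta')\in E\}$ is meager for every $\eta'$.

The same argument, applied to the complement of $L$ and the other ladder, shows that $\{\eta'\mid(\eta,\eta')\notin E\}$ is meager for every $\eta$. By the Kuratowski--Ulam theorem \cite[Theorem 8.41]{kechris1995}, a Borel subset of a product of Polish spaces is meager if all its sections in one direction are meager. Both $E$ and its complement are therefore meager, contradicting the Baire category theorem.

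\emph{Part 3.} Take a deterministic Muller automaton for $L$. A loop is the set of states visited by a nonempty closed walk at a reachable state. Landweber's theorem \cite{landweber1969}, applied to the complement, states that $L$ is a persistence property if and only if every loop containing a rejecting loop is rejecting.

If $L$ is not a persistence property, choose a rejecting loop inside an accepting one. Let $y$ and $y'$ be nonempty words which traverse these loops, respectively, from a common state, and let a nonempty word $u$ lead to that state. Then $u$ followed by an infinite product of copies of $y$ and $y'$ belongs to $L$ exactly when $y'$ is used infinitely often.

Consider the test family whose initial state $x$ starts a path spelling $u$ and leading to $o_0$, and whose ladder spells $y^\omega$. Each exit starts a path which completes the current copy of $y$, spells $y'$ and returns to $o_0$. For every $\eta$ we have $p_L(x)=1$. The hypotheses of Proposition \ref{prop:test} hold with $x_T=x$. Hence a sound convex condition certifies a positive bound only for a small set of $\eta$, and it is not margin-complete.

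All systems used for necessity are chains. Finally, let $L$ be $\omega$-regular. It then has finitely many residuals, so Lemma \ref{lem:residual} is not needed. Each remaining argument shows that a single condition succeeds only on a small set of parameters. Countable unions of small sets are small, so the arguments apply to hierarchies. \qed
\end{pf}

Table \ref{tab:summary} lists the consequences for common specifications.

\begin{table}[h]
\caption{The best completeness attainable by convex conditions from a given initial state. Here $a$ and $b$ are distinct atomic propositions, $\Box$ means always, and $\Diamond$ means eventually.}
\label{tab:summary}
\centering
\begin{tabular}{lll}
\hline
Property & Lower bounds & Upper bounds\\
\hline
$\Box a$ & exact & margin\\
$\Diamond a$ & margin & exact\\
$\Box a\wedge\Diamond b$ & margin & margin\\
$\Diamond\Box a$ & margin & neither\\
$\Box\Diamond a$ & neither & margin\\
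$\Box\Diamond a\Rightarrow\Box\Diamond b$ & neither & neither\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The failure in Part 3 is as large as possible. For every $\omega$-regular property which is not a persistence property, and every hierarchy for it, the proof gives a chain which satisfies the property almost surely but on which no positive lower bound is certified. All its nonzero transition probabilities are $1/2$ or $1$.
\end{remark}

\begin{remark}
\label{rem:closed}
Let $\cX=\cX_0=\{0\}\cup\{2^{-t}\mid t\in\NN\}$ and $\cX_r=\{0\}$. For a fair coin $\theta\in\{0,1\}$ and $\eta\in\cN$, put
\[
f(0,\theta)=0,\qquad f(2^{-t},\theta)=(1-\theta\eta_t)2^{-t-1}.
\]
The initial set is compact, the target is closed, and $f$ is continuous in the state. The target is reached almost surely from every state. Proposition \ref{prop:test} applies with $x_T=o_T=2^{-T}$. For each hierarchy there is thus an $\eta$ for which no positive bound is certified on $\cX_0$. The openness of the target assumed in \cite{xueong2026} cannot be removed by changing to another convex condition.
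\end{remark}

\section{Conclusion}
\label{sec:con}
We characterized the power of fixed convex conditions on finitely many functions of the state and their one-step expectations. Among all Borel properties, complete two-sided verification with a margin is possible exactly for obligation properties, where the relaxations of \cite{xue2021,xue2023} achieve it. Exact or uniform completeness for lower bounds is possible exactly for regular safety properties. Among $\omega$-regular properties, margin-completeness for lower bounds is possible exactly for persistence properties. For almost-sure reachability, every convex condition is subsumed by one drift inequality with a fixed rate. We have not classified one-sided margin-completeness for properties which are not $\omega$-regular, nor the kinds of conditions excluded in Remark \ref{rem:scope}.

\section*{Appendix}

\textbf{The proof of Proposition \ref{prop:positive}:}

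\begin{pf}
Let $y^*_q(\bx)$ be the probability that the run from $q$ on the trace from $\bx$ always stays in $G$. Then $y^*=1_G\widetilde Py^*$, so $0\le y^*\le1_G$ and $y^*\le\widetilde Py^*$. Any $y$ satisfying these inequalities has $y\le1_G\widetilde Py$, and iteration gives $y\le y^*$. This proves the first statement.

For a persistence property, $(\widetilde P^ty^*)_{q_0}$ is the probability that the run stays in $G$ from time $t$ on. It increases to $p_L$. A solution of \eqref{persistence} satisfies
\[
Nv\le\sum_{t<N}\widetilde P^tv\le\sum_{t<N}\widetilde P^ty^*+\widetilde P^Nw-w.
\]
Since $w\le0$, we obtain $Nv_{q_0}\le Np_L-w_{q_0}$. Dividing by $N$ and letting $N\to\infty$ proves soundness.

For completeness, let $\gamma\in(0,1)$ and put
\[
y=y^*,\quad v=(1-\gamma)\sum_{t\ge0}\gamma^t\widetilde P^ty^*,\quad w=\frac{\gamma(v-1)}{1-\gamma}.
\]
These functions are bounded, with $w\le0$ and $v\le\widetilde Pv$. The identity $v=(1-\gamma)y^*+\gamma\widetilde Pv$ is equivalent to $v=y^*+\widetilde Pw-w$. Finally, $v_{q_0}(\bx)\to p_L(\bx)$ as $\gamma\uparrow1$.

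For an obligation property, the same $v$ and $w$ satisfy \eqref{obligation}, because $y^*\le1_G$. Every run eventually stays inside $G$ or outside $G$, so $(\widetilde P^t1_G)_{q_0}\to p_L$. The summation above, with $1_G$ in place of $y^*$, gives soundness. \qed
\end{pf}

\textbf{The proof of Proposition \ref{prop:three}:}

\begin{pf}
Put $D=u_1-u_2$. Along the trajectory stopped at the target, $u_1$ and $u_2$ are non-negative supermartingales, so $D$ converges almost surely. Its limit is less than $2/3$ or greater than $1/3$. Almost every trajectory which misses the target therefore eventually stays in $\{D<2/3\}\setminus\cX_r$ or in $\{D>1/3\}\setminus\cX_r$. The inequalities for $w_1$ and $w_2$ show that each of these sets is left in finite expected time from each of its points. Hence the target is reached almost surely.

For the converse, we split the sum of exit probabilities used in \cite{mertens1978} into its odd and even terms. Enumerate the states of the chain. For a finite set $B$, let $h_B(x)$ be the probability of visiting the complement of $B$ no later than $\tau^x$. Then $h_B=1$ outside $B$, and $Ph_B\le h_B$ outside the target. Since $\tau^x$ is almost surely finite, $h_B(x)\to0$ as $B$ increases to the state space.

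Start with any nonempty finite set $B_1$. Let $B_n^+$ be the finite set consisting of $B_n$, its successors and the $n$th state, if there is one. Choose a finite set $B_{n+1}\supseteq B_n^+$ with $h_{B_{n+1}}\le2^{-n}/3$ on $B_n^+$. Define
\[
u_1=\sum_{n\text{ odd}}h_{B_n},\qquad u_2=\sum_{n\text{ even}}h_{B_n}.
\]
Both sums are finite and satisfy the first line of \eqref{three}. On $B_n^+\setminus B_n$ we have $h_{B_k}=1$ for $k\le n$, and $\sum_{k>n}h_{B_k}\le1/3$. On this set, $D\ge2/3$ if $n$ is odd and $D\le1/3$ if $n$ is even.

Let $w_1$ be the expected hitting time of $\cX_r\cup\{D\ge2/3\}$. From a state of $B_n$ with $n$ odd, this hitting time is at most the exit time from $B_n\setminus\cX_r$. That set is finite and is left almost surely from each of its states, so $w_1$ is finite. Similarly, the expected hitting time $w_2$ of $\cX_r\cup\{D\le1/3\}$ is finite. The one-step equations for $w_1$ and $w_2$ give the remaining lines of \eqref{three}. \qed
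\end{pf}

\textbf{The proof of Lemma \ref{lem:residual}:}

\begin{pf}
Let the condition have $d$ functions, and suppose that $L$ has infinitely many residuals. For some letter $a$, infinitely many of them come from words of length at least two which begin with $a$. A finite-dimensional space of functions contains only finitely many $\{0,1\}$-valued functions, because its members are determined by their values at finitely many points. Thus, for $r=d+2$, there are such words $u_1,\ldots,u_r$ whose residuals have linearly independent indicators. Choose $\gamma_1,\ldots,\gamma_r\in\Sigma^\omega$ such that the matrix $H_{ij}=1_L(u_i\gamma_j)$ is invertible. Then
\[
\kappa=\min\{\|Hc\|_1/r\mid c\in\RR^r,\ \|c\|_\infty=1/r\}>0.
\]

Construct a chain as follows. The initial state $x$ has label $a$ and moves uniformly to one of $r$ disjoint paths, of which the $i$th spells the rest of $u_i$. The last state of each path moves uniformly to one of the common states $y_1,\ldots,y_r$. The state $y_j$ starts an infinite path spelling $\gamma_j$. Since $H\ne0$, we have $p_L(x)>0$.

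Suppose that a solution $\bz$ certifies $\epsilon$ at $x$. Since $r=d+2$, there is $c\in\RR^r$ with
\[
\sum_jc_j=0,\quad\sum_jc_j\bz(y_j)=0,\quad\|c\|_\infty=1/r.
\]
At the end of the $i$th path, replace the probabilities $1/r$ by $1/r-\operatorname{sign}((Hc)_i)\,c_j$. These are again probability distributions, and $P\bz$ is unchanged. Hence $\bz$ still certifies $\epsilon$ at $x$, while the probability of $L$ has decreased by $\|Hc\|_1/r\ge\kappa$. Soundness gives $\epsilon\le p_L(x)-\kappa$ for the original chain. Since $\kappa$ does not depend on $\bz$, the condition is not margin-complete. \qed
\end{pf}

\end{document}
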